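# Nearly Exact VAEs Are Shallow: ELBO and Harmoniums in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with exponential family encoder and decoder has a tight ELBO only if it is a harmonium, so that both networks are affine maps with a common weight matrix. The known stability bound for this statement deteriorates exponentially with the number of latent variables. This paper proves a bound that does not depend on the dimension. We consider discrete VAEs with factorized prior, encoder and decoder, in which every factor gives each symbol probability at least $\alpha$. The networks are arbitrary. If the ELBO is within $\varepsilon$ of the negative data entropy, then both networks can be replaced by one weight-tied layer at a cost of $C(\alpha)\varepsilon$ in squared Hellinger distance. The rate is optimal. As a consequence, we obtain explicit, nearly uniform data that one decoder represents exactly, but whose ELBO error is bounded away from zero for all networks and all latent dimensions in this class.

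## 1 Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014) consists of a prior $p(z)$, a decoder $p(x|z)$ and an encoder $q(z|x)$. It is fitted to a data distribution $p_d(x)$ by maximizing the evidence lower bound (ELBO)

$$L_B=\mathbb E_{p_d}\log p(x)-\mathbb E_{p_d}D_{\rm KL}\big(q(z|x)\,\|\,p(z|x)\big).$$

The second term penalizes decoders whose posterior lies outside the encoder family. It is natural to ask how much of the expressive power of deep networks remains when this penalty is small.

Shekhovtsov, Schlesinger & Flach (2022) answered the question for a zero penalty. By a theorem of Arnold & Strauss (1991), a tight exponential family VAE is a harmonium (Welling et al., 2004). For binary variables it is a restricted Boltzmann machine (RBM). Sokoloski (2024) characterizes the harmoniums whose prior belongs to the same family as the posterior.

A small penalty can behave differently from a zero one. Nonlinear VAEs become asymptotically tight when they become deterministic (Dai & Wipf, 2019). Shekhovtsov et al. argue that non-deterministic VAEs have no such escape. Their Theorem 2 bounds the distance of an $\varepsilon$-tight discrete VAE from an unnormalized harmonium by $\varepsilon/(2\alpha_*^2)+o(\varepsilon)$. Here $\alpha_*$ is a lower bound on the posterior probability of every *complete latent configuration*. With $m$ latent bits we have $\alpha_*\le2^{-m}$, so the leading term is small only for $\varepsilon\ll4^{-m}$.

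In high dimension, the natural requirement is that every *single variable* be noisy. It is not evident that this restricts the model, because many noisy bits can carry a message almost without error. With a general prior, this does give nonlinear VAEs with exponentially small error (Example 3).

We show that a factorized prior rules this out. Noise in each variable then forces a nearly exact VAE to be close to a one-layer model. The constant is independent of the data dimension and the latent dimension. No smoothness of the networks and no mixing of the encode–decode chain is assumed. To our knowledge, this is the first dimension-free result of this kind for discrete VAEs.

## 2 Problem Statement

A VAE and a data distribution define two joint distributions,

$$P(x,z)=p(z)\,p(x|z),\qquad Q(x,z)=p_d(x)\,q(z|x).$$

The *ELBO error* is the distance of the objective from its ideal value:

$$\mathbb E_{p_d}\log p_d-L_B=D_{\rm KL}(Q\|P).$$

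If the decoder class can represent $p_d$ and the encoder is optimized, this is the VAE approximation error of Shekhovtsov et al. If $p_d$ is the marginal of the model, it is their tightness gap.

We use a weaker measure of error. For finite measures let $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$.

**Definition 1.** For $\varepsilon>0$, a VAE is *$\varepsilon$-exact* if $H^2(P,Q)\le\varepsilon$.

Since $H^2\le D_{\rm KL}$, an ELBO error of at most $\varepsilon$ implies $\varepsilon$-exactness. So does a bound on $D_{\rm KL}(P\|Q)$. Our goal is to describe all $\varepsilon$-exact VAEs in the class defined next.

## 3 Theoretical Analysis

**Assumption 1 ($\alpha$-noisy factorized VAE).** The components of $x=(x_1,\dots,x_n)$ and $z=(z_1,\dots,z_m)$ take values in finite alphabets, and

$$p(z)=\prod_jp_j(z_j),\qquad p(x|z)=\prod_ip_i(x_i|z),\qquad q(z|x)=\prod_jq_j(z_j|x).$$

All values of all factors are at least $\alpha>0$.

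Every alphabet then has $k\le1/\alpha$ symbols. We identify the symbols with the vertices of a centered regular simplex on the unit sphere of $\mathbb R^{k-1}$. For $k=2$ these are $\pm1$. Every function of one symbol is affine in a unique way. Hence

$$p(x|z)\propto\exp\langle x,f(z)\rangle,\qquad q(z|x)\propto\exp\langle z,g(x)\rangle$$

for unique maps $f$ and $g$, the decoder and encoder networks. A *harmonium* is a measure, not necessarily normalized, of the form

$$G(x,z)=\exp\big(\langle x,Wz\rangle+\langle u,x\rangle+\langle v,z\rangle+\text{const}\big).$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|W\|$ for the operator norm, and $a\wedge b$ for the minimum.

**Nearly exact VAEs are close to harmoniums.** The main result is the following.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C=C(\alpha)$ with the following property. For every $\varepsilon$-exact VAE satisfying Assumption 1, there is a harmonium $G$ with $\|W\|\le C$ such that*

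$$\mathbb E_P\big[(\log P-\log G)^2\wedge1\big]\le C\varepsilon, \tag{1}$$

$$\mathbb E_{p(z)}\big[|f(z)-Wz-u|^2\wedge1\big]+\mathbb E_{p_d}\big[|g(x)-W^{\mathsf T}x-v|^2\wedge1\big]\le C\varepsilon. \tag{2}$$

The norms in (2) sum over all outputs of the networks and are not divided by $n$ or $m$. The proof occupies Appendices A.1–A.5.

**Corollary 1.** *Replace $f$ by $Wz+u$ and $g$ by $W^{\mathsf T}x+v$, keeping $p(z)$ and $p_d$. The resulting joint distributions $\tilde P,\tilde Q$ satisfy $H^2(P,\tilde P)+H^2(Q,\tilde Q)\le C\varepsilon$.*

**Corollary 2.** *There is a set $Z_0$ of latent codes such that $G_0=G(\cdot\mid z\in Z_0)$ satisfies $H^2(P,G_0)+H^2(Q,G_0)\le C\varepsilon$.*

The triangle inequality gives the converse of Corollary 2. Up to a constant factor, $H(P,Q)$ therefore equals the distance of $P$ and $Q$ from a common conditioned harmonium.

**Larger networks and more latent variables do not remove the error.** RBMs with unboundedly many hidden units are universal, so closeness to an RBM alone would not restrict the data. The bound on $\|W\|$ does.

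**Theorem 2.** *For every odd $N$ there is an explicit distribution $p_d$ on $\{\pm1\}^{4N+1}$ with these properties.*

1. *Its ratio to the uniform distribution lies in $[0.99,1.01]$.*
2. *It is the exact marginal of a model with uniform prior and a factorized decoder whose factors are at least $1/4$.*
3. *For $N\ge N_0(\alpha)$, every VAE satisfying Assumption 1 has ELBO error at least $c(\alpha)>0$ on $p_d$, whatever its networks and latent dimension.*

The construction and proof are in Appendix A.6.

### 3.1 Cases Analysis

**Bernoulli VAE.** With a uniform prior, Assumption 1 says that all logits are bounded, for instance by clipping. The harmonium is an RBM. By Corollary 1, the decoder of a nearly exact model is close to a layer of logistic units, and its encoder is close to the transposed layer.

**Categorical VAE.** The lower bound holds when each softmax is mixed with a fixed amount of the uniform distribution, as Hafner et al. (2023) do for their latent variables. Theorem 1 says that the decoder logits are nearly additive in the latent variables.

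**Factorized non-exponential families.** Shekhovtsov et al. (Appendix B) name these as an open direction. Assumption 1 allows any parametric form of the factors, including discretized mixtures and discretized Student distributions. On finite alphabets with noisy factors, a nearly exact model of this kind is thus close to a pairwise bipartite Markov random field in the sense of Corollary 2.

## 4 Artificial Examples

The following examples delimit Theorem 1. All variables take values $\pm1$.

**Example 1 (the rate is optimal).** Let $n=1$, $m=2$, $f=tz_1z_2$ with $0<t\le1$, and $g=0$. Let the prior and the data be uniform. The ELBO error is $\log\cosh t\le t^2/2$. Every affine function differs from $f$ by at least $t$ at one of the four codes. The left side of (2) is therefore at least $t^2/4$.

**Example 2 (the encoder must be noisy).** This adapts Example A.1 of Shekhovtsov et al. Take two uniform latent bits and three blocks of $k$ pixels with logits $z_1$, $z_2$ and $z_1z_2$. Let $p_d$ be the model marginal, and let the encoder output the most probable code. The ELBO error is at most the conditional entropy of $z$ given $x$, which tends to zero with $k$. The logit $z_1z_2$ remains far from affine.

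**Example 3 (the prior must factorize).** Draw independent uniform signs $s_1,s_2$. Let the prior generate two blocks of $k$ bits, $k$ odd, which are independent given the signs and have logits $s_1$ and $s_2$. Apply the decoder of Example 2 to the majorities of the two blocks, and let $p_d$ be the model marginal. The encoder logits for the two latent blocks are the majorities of the first two pixel blocks.

All logits are $\pm1$, and all four majorities equal the corresponding signs with probability $1-O(e^{-ck})$. Hence $H^2(P,Q)=O(e^{-ck})$. The product of the two latent majorities is nevertheless far from affine. Over two independent copies of each block, its alternating four-point sum is $\pm4$ with probability $1/4$, while that of an affine function vanishes.

**Example 4 (the harmonium cannot be normalized).** Let $n=m$, $W=I-\frac{\sinh2}{m}\mathbf1\mathbf1^{\mathsf T}$, $f=Wz$ and $g=Wx$. Take the uniform prior, and let $p_d$ be the model marginal. The logits are bounded and the ELBO error is $O(1/m)$. Yet $P$ stays at a Hellinger distance bounded away from zero from every normalized RBM (Appendix A.7). The conditioning in Corollary 2 is thus necessary.

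## 5 Conclusions

For noisy factorized VAEs on finite alphabets, the characterization of tight models is stable uniformly in the dimension. Deep networks can take such a VAE far from the one-layer class only at a proportional cost in ELBO error. To be both nearly exact and substantially nonlinear, a discrete VAE must give up one of the three factorizations or the noise in some of its factors. Related techniques and open questions are discussed in Appendix B.

## References

- B. Arnold, D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. R. Stat. Soc. B*, 1991.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- D. Burkholder, R. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 1970.
- Y. Chen. Talagrand's convolution conjecture up to log log via perturbed reverse heat. arXiv:2511.19374, 2025.
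- B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- R. Eldan, J. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 2018.
- D. Hafner, J. Pasukonis, J. Ba, T. Lillicrap. Mastering diverse domains through world models. arXiv:2301.04104, 2023.
- G. Kindler, S. Safra. Noise-resistant Boolean functions are juntas. Manuscript, 2002.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- J. Lu, S. Guo, E. Fang. Weak-type bounds for convolution on the Boolean hypercube. arXiv:2608.15515, 2026.
- A. Marsh. Talagrand's convolution bound for tensor powers of finite-state Markov semigroups. arXiv:2611.14869, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Shaposhnikov. Some remarks on Talagrand's convolution conjecture. arXiv:2609.11290, 2026.
- A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022. arXiv:2102.09310.
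- S. Sokoloski. A unified theory of exact inference and learning in exponential family latent variable models. arXiv:2404.19501, 2024.
- M. Welling, M. Rosen-Zvi, G. Hinton. Exponential family harmoniums with an application to information retrieval. *NIPS*, 2004.

# Appendix

## A Proofs

The central step is Proposition A.1: a harmonium that approximates $P$ to a small fixed accuracy can be improved until its error is of order $\varepsilon$. Induction on $m$ supplies the initial approximation. The induction step loses a constant factor and the proposition recovers it, so no loss accumulates.

### A.1 Notation and Elementary Facts

Constants $C,c>0$ depend only on $\alpha$ and may change from line to line. We assume $\varepsilon\le1$. We also assume $p_d>0$: mixing $p_d$ with a sufficiently small amount of the uniform distribution costs only constant factors in Theorem 1. Write $P_z=p(\cdot|z)$ and $Q_x=q(\cdot|x)$. Let $p$ denote the prior, $\bar q$ the $z$-marginal of $Q$, and $R=\log(Q/P)$.

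**Change of measure.** Since $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$, every $\varphi\ge0$ satisfies

$$\mu(\varphi)\le2\nu(\varphi)+2H^2(\mu,\nu)\sup\varphi. \tag{3}$$

For probability measures, total variation is at most $H$. Since $(e^{t/2}-1)^2\ge c(t^2\wedge1)$,

$$\mathbb E_P(R^2\wedge1)+\mathbb E_Q(R^2\wedge1)\le C\varepsilon. \tag{4}$$

**Single variables.** Let $A(\theta)$ be the log-partition function of one variable with logit $\theta$, and let $\Sigma(\theta)=\nabla^2A(\theta)$ be its covariance. Then $ce^{-2|\theta|}I\preceq\Sigma(\theta)\preceq I$. The derivatives of $A$ of orders one to five are bounded by $C$. Assumption 1 gives $|f_i|,|g_j|\le C$.

**Expansions.** A scalar or vector function $F(z)$ is affine in each $z_j$. Let $D_jF$ be its slope in $z_j$. Consider a product measure with means $\mu_j$ and smallest covariance eigenvalues $\sigma_j$. The orthogonal projection of $F$ onto affine functions is $\mathbb EF+(\mathbb E\,DF)(z-\mu)$.

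Group the remaining monomials in $z-\mu$ by their two largest indices $j<k$. This writes the residual as the orthogonal sum

$$\sum_{j<k}c_{jk}[z_j-\mu_j,\,z_k-\mu_k],\qquad c_{jk}=\mathbb E[D_jD_kF\mid z_{<j}]. \tag{5}$$

Given $z_{<j}$, the term $(j,k)$ has mean square between $\sigma_j\sigma_k|c_{jk}|^2$ and $|c_{jk}|^2$. Together with the Efron–Stein inequality, this gives

$$\sum_j\sigma_j|\mathbb ED_jF|^2+\sum_{j<k}\sigma_j\sigma_k\,\mathbb E|c_{jk}|^2\le\operatorname{Var}F\le\mathbb E|DF|^2. \tag{6}$$

**Affine functions.** Under any product measure, a scalar affine $\ell$ satisfies Hoeffding's bound $\mathbb Ee^\ell\le\exp(\mathbb E\ell+|D\ell|^2/2)$. Suppose that all factors are at least $\alpha$. Then scalar and vector affine functions satisfy $|D\ell|\le C\|\ell\|_2$ and, by expanding the fourth power, $\|\ell\|_4\le C\|\ell\|_2$. The Paley–Zygmund inequality gives $\vartheta=\vartheta(\alpha)>0$ such that

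$$\Pr\big(|\ell|\ge\|\ell\|_2/2\big)\ge3\vartheta. \tag{7}$$

**Distance from a harmonium.** Given $G$, put $\tilde f=Wz+u$, $\tilde g=W^{\mathsf T}x+v$, and

$$U=\log\frac PG,\qquad V=\log\frac QG=U+R,\qquad\Delta=\Delta(G)=\mathbb E_P(U^2\wedge1).$$

The function $U$ is affine in $x$ with slope $\hat f=f-\tilde f$. The function $V$ is affine in $z$ with slope $\hat g=g-\tilde g$. Define

$$a(z)=\|U(\cdot,z)\|_{L^2(P_z)},\qquad b(x)=\|V(x,\cdot)\|_{L^2(Q_x)}.$$

Jensen's inequality, (3), (4) and (7) give

$$\Delta\le\mathbb E_p(a^2\wedge1)\le C\Delta,\quad\mathbb E_{p_d}(b^2\wedge1)\le C(\Delta+\varepsilon),\quad|\hat f|\le Ca,\quad|\hat g|\le Cb. \tag{8}$$

If $a(z)\le1$, Hoeffding's bound applied to $\pm2U/a$ gives

$$\mathbb E_{P_z}\big[U^4e^{|U|}\big]\le Ca^4,\qquad\mathbb E_{P_z}\big(e^{-U/2}-1\big)^2\le Ca^2. \tag{9}$$

The same holds for $V$ under $Q_x$ when $b(x)\le1$.

### A.2 The Encoder Cannot Transmit a Message Reliably

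The next two lemmas exclude the mechanism of Example 3. Both use the following Markov kernel.

Let $\pi_j=\mathbb E_pz_j$. A ball of radius $c_0=c_0(\alpha)$ around $\pi_j$ lies in the simplex. Let $w_j(z_{<j})$ be vectors of norm at most $c_0$, which we call drifts. The kernel $K$ maps $z$ to $z'$ one coordinate at a time, evaluating $w_j$ at the *output* $z'_{<j}$. With probability $t_j=|w_j|/c_0$ it draws $z_j'$ from the distribution with mean $\pi_j+w_j/t_j$. Otherwise it copies $z_j$.

Under $Kp$, coordinate $j$ has conditional mean $\pi_j+w_j$. Under $KQ_x$, its conditional law is $(1-t_j)q_j+t_jr$ for some distribution $r$. The $\chi^2$-divergence of this law from $q_j$ is at most $t_j^2/\alpha$. By the chain rule,

$$D_{\rm KL}(KQ_x\|Q_x)\le C\,\mathbb E_{KQ_x}\sum_j|w_j|^2. \tag{10}$$

The same holds with $p$ in place of $Q_x$.

**Lemma A.1 (small sets).** *For every $\kappa\in(0,1)$ there is $\eta=\eta(\alpha,\kappa)>0$ such that every set $B$ of codes with $p(B)\le\eta$ satisfies*

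$$p_d\{x:Q_x(B)\ge\vartheta\}\le\kappa\,p(B)+C\varepsilon.$$

*Proof.* Let $\beta=p(B)$ and write

$$M_j=p(B\mid z_{\le j})=M_{j-1}\big(1+\langle d_j,z_j-\pi_j\rangle\big),$$

where $d_j$ depends on $z_{<j}$ and is zero if $M_{j-1}=0$. Nonnegativity implies $|d_j|\le1/c_0$. Put $S_j=\sum_{l\le j}|d_l|^2$. Let $J$ be the first index with $S_J\ge T$, or $m$ if there is none.

Choose $r$ with $e^{-r}=\kappa\vartheta/8$ and use the drifts $w_j=-(r/T)\,d_j\mathbf1_{j\le J}$. Then $\sum_j|w_j|^2\le r^2(T+c_0^{-2})/T^2$. Fix $T=T(\alpha,\kappa)$ so large that the drifts are admissible and, by (10), every $KQ_x$ is within $\vartheta/2$ of $Q_x$ in total variation.

Under $Kp$ and for $j\le J$, the factor $1+\langle d_j,z_j-\pi_j\rangle$ has conditional mean $1-(r/T)|d_j|^2$ and conditional second moment at most $1+4|d_j|^2$. So $M_je^{rS_j/T}$ and $M_j^2e^{-4S_j}$, stopped at $J$, are supermartingales. We use the first on $\{S_J\ge T\}$. On the complement $M_J=\mathbf1_B=M_J^2$, and we use the second. There is no drift after $J$, so

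$$Kp(B)=\mathbb E_{Kp}M_J\le\beta e^{-r}+\beta^2e^{4T}.$$

For $\beta\le\eta:=e^{-r-4T}$, inequality (3) now yields

$$\tfrac\vartheta2\,p_d\{x:Q_x(B)\ge\vartheta\}\le K\bar q(B)\le2Kp(B)+2\varepsilon\le4\beta e^{-r}+2\varepsilon.\qquad\square$$

**Lemma A.2 (common functions are constant).** *For vector functions $\varphi(x),\psi(z)$ and $s>0$, there is a constant vector $\psi_0$ with*

$$\mathbb E_P\big(|\psi-\psi_0|^2\wedge s^2\big)\le C\,\mathbb E_P\big(|\varphi-\psi|^2\wedge s^2\big)+Cs^2\sqrt\varepsilon.$$

*Proof.* We first show that every function $h(z)$ with values in $[-1,1]$ satisfies

$$\operatorname{Var}_ph\le C\,\mathbb E_{p_d}\operatorname{Var}_{Q_x}h+C\sqrt\varepsilon. \tag{11}$$

Write $h-\mathbb E_ph=\sum_j\langle d_j(z_{<j}),z_j-\pi_j\rangle$. Here $|d_j|\le2/c_0$. Define $S_j$ and $J$ as before, with $T=1$, and put $S=S_J\le C$. Use the drifts $w_j=\lambda d_j\mathbf1_{j\le J}$. With $I=\mathbb E_{Kp}S$ we have $\mathbb E_{Kp}h-\mathbb E_ph=\lambda I$.

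Apply the entropy inequality $\mathbb E_\mu Y\le D_{\rm KL}(\mu\|\nu)+\log\mathbb E_\nu e^Y$ to $Y=(h-\mathbb E_{Q_x}h)/2$. Since $|Y|\le1$, we obtain from (10)

$$\tfrac12\big(\mathbb E_{KQ_x}h-\mathbb E_{Q_x}h\big)\le C\lambda^2\,\mathbb E_{KQ_x}S+\operatorname{Var}_{Q_x}h.$$

Average over $x$ and replace $\bar q$ by $p$. This costs at most $C\sqrt\varepsilon$, because $h$ and $S$ are bounded. Thus

$$\lambda I/2\le C\lambda^2I+\mathbb E_{p_d}\operatorname{Var}_{Q_x}h+C\sqrt\varepsilon.$$

For a small fixed $\lambda=\lambda(\alpha)$, this bounds $I$ by the right side of (11). Moreover $H^2(Kp,p)\le CI$ by (10), so $\mathbb E_pS\le CI$ by (3). Splitting the variance at time $J$ gives $\operatorname{Var}_ph\le\mathbb E_pS+p(S\ge1)\le2\mathbb E_pS$. This proves (11).

Now rescale to $s=1$. Apply (11) to the real and imaginary parts of $e^{\mathrm i\langle\zeta,\psi\rangle}$, and bound the conditional variance by $\mathbb E_{Q_x}|e^{\mathrm i\langle\zeta,\psi\rangle}-e^{\mathrm i\langle\zeta,\varphi(x)\rangle}|^2$. For a standard Gaussian $\zeta$,

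$$\mathbb E_\zeta\big|e^{\mathrm i\langle\zeta,y\rangle}-e^{\mathrm i\langle\zeta,y'\rangle}\big|^2=2\big(1-e^{-|y-y'|^2/2}\big),$$

which is comparable to $|y-y'|^2\wedge1$. Averaging over $\zeta$ and using (3) therefore bounds $\mathbb E_{p\otimes p}(|\psi(z)-\psi(z')|^2\wedge1)$ by the required quantity. Take $\psi_0=\psi(z')$ for a suitable $z'$. $\square$

### A.3 Tails and Weights of an Approximating Harmonium

Define the contribution of errors above level $s$ by

$$\tau(s)=\mathbb E_p\big[(a^2\wedge1)\mathbf1_{a>s}\big]+\mathbb E_{p_d}\big[(b^2\wedge1)\mathbf1_{b>s}\big].$$

**Lemma A.3 (tails).** *For every $\gamma\in(0,1)$ there are $\eta\in(0,1)$, $K_\gamma\ge1$ and $C_\gamma$, depending only on $\alpha$ and $\gamma$, with the following property. If $t>0$, $P(|U|>t)\le\eta$ and $s=K_\gamma t\le1$, then*

$$\tau(s)\le\gamma\Delta+C_\gamma\varepsilon.$$

*In particular, there is $\eta_0=\eta_0(\alpha)>0$ such that*

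$$P(|U|>t)\le\eta_0\quad\Longrightarrow\quad\Delta\le C(t^2+\varepsilon). \tag{12}$$

*Proof.* Let $\Lambda\ge4$, $\kappa=\Lambda^{-4}$, $s_1=4\Lambda t$ and $s=\Lambda s_1$. By (7), $p(a>2t)\le\eta/(3\vartheta)$. Choose $\eta$ so small that Lemma A.1 applies to $\{a>r\}$ for all $r\ge2t$.

If $b(x)>\Lambda r$, then $Q_x(|V|>\Lambda r/2)\ge3\vartheta$. One of the events

$$\{a>r\},\qquad\{|R|>r\},\qquad\{a\le r,\ |U|>\Lambda r/4\}$$

then has $Q_x$-probability at least $\vartheta$. We use Lemma A.1 for the first event. For the other two we use Markov's inequality, (3) and the fourth moment bound. The result is

$$p_d(b>\Lambda r)\le\kappa\,p(a>r)+C\Big(P(|R|>r)+(\Lambda r)^{-4}\,\mathbb E_p[a^4\mathbf1_{a\le r}]+\varepsilon\Big).$$

Multiply by $\Lambda^2r$ and integrate over $r\in[2t,1]$. Since $\int_0^1r^{-3}a^4\mathbf1_{a\le r}\,dr\le a^2\wedge1$, relations (4) and (8) give

$$\int_{s_1/2}^{\Lambda}y\,p_d(b>y)\,dy\le C\Lambda^{-2}\Delta+C\Lambda^2\varepsilon.$$

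For $b>s_1$ we have $\int_{s_1/2}^\Lambda y\mathbf1_{y<b}\,dy\ge\frac38(b^2\wedge1)$. Hence

$$\tau_1:=\mathbb E_{p_d}\big[(b^2\wedge1)\mathbf1_{b>s_1}\big]\le C\Lambda^{-2}\Delta+C\Lambda^2\varepsilon.$$

For the other half of $\tau(s)$, use (7), then $\max(|V|,|R|)\ge|U|/2$ with (3) and (4), and finally the fourth moment bound on $\{b\le s_1\}$:

$$\begin{aligned}
\mathbb E_p\big[(a^2\wedge1)\mathbf1_{a>s}\big]&\le C\,\mathbb E_P\big[(U^2\wedge1)\mathbf1_{|U|>s/2}\big]\\
&\le C\,\mathbb E_Q\big[(V^2\wedge1)\mathbf1_{|V|>s/4}\big]+C\varepsilon\\
&\le C\tau_1+C(s_1/s)^2(\Delta+\varepsilon)+C\varepsilon.
\end{aligned}$$

Thus $\tau(s)\le C\Lambda^{-2}\Delta+C\Lambda^2\varepsilon$, and a large $\Lambda$ proves the first claim.

For (12), take $\gamma=1/2$ and use $\Delta\le s^2+\tau(s)$. If $K_{1/2}t>1$, then (12) follows from $\Delta\le1$. $\square$

**Lemma A.4 (weights).** *There is $\delta_1=\delta_1(\alpha)>0$ such that $\Delta\le\delta_1^2$ and $\varepsilon\le\delta_1^2$ imply $\|W\|\le C$.*

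*Proof.* Outside an event of $P$-probability $C\delta_1^2$ we have $a,b\le1$, and hence $|\tilde f_i|,|\tilde g_j|\le C$ for all $i,j$. Apply (7) to $\tilde f_i$ under $p$. Apply it also to $\tilde g_j$ under $P_z$, for a code $z$ with $P_z(b>1)\le C\delta_1^2$. For small $\delta_1$, the blocks $W_{ij}$ satisfy

$$\max_i\sum_j|W_{ij}|^2\le C,\qquad\max_j\sum_i|W_{ij}|^2\le C. \tag{13}$$

By the Schur test, the matrix with entries $|W_{ij}|^2$ has operator norm at most $C$.

Let $L=\|W\|=|W^{\mathsf T}\xi|$ with $|\xi|=1$. Since $\mathbb E_p\Sigma(\tilde f_i)\succeq cI$, the vector with blocks $w_i=(\mathbb E_p\Sigma(\tilde f_i))^{-1}\xi_i$ has norm at most $C$. Define

$$\Phi(z)=\sum_i\langle w_i,\nabla A(\tilde f_i(z))\rangle.$$

Taylor's formula gives

$$D_j\Phi=\sum_iW_{ij}^{\mathsf T}\Sigma(\tilde f_i)w_i+O\Big(\sum_i|W_{ij}|^2|w_i|\Big). \tag{14}$$

The vector of remainders has norm at most $C$. Consequently $|\mathbb E_pD\Phi|\ge L-C$, and $\operatorname{Var}_p\Phi\le C(L+1)^2$ by (6).

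On $\{a\le1\}$, the value $\Phi(z)$ is within $C$ of $\mathbb E_{P_z}\langle w,x\rangle$. Also $\operatorname{Var}_{P_z}\langle w,x\rangle\le C$. For every $T\ge1$ we therefore have

$$\mathbb E_P\big((\Phi-\langle w,x\rangle)^2\wedge T^2\big)\le C+C\delta_1^2T^2.$$

Lemma A.2 provides a number $\Phi_0$ with

$$\beta:=p(|\Phi-\Phi_0|>T)\le C(T^{-2}+\delta_1).$$

If $\beta\le1/2$, Chebyshev's inequality gives $\|\Phi-\Phi_0\|_2\le T+C(L+1)$.

The affine projection of $\Phi$ has slope $\mathbb E_pD\Phi$. Hence some centered affine $\ell$ with $\|\ell\|_2=1$ satisfies $\mathbb E_p[\ell\Phi]\ge c(L-C)$. Hölder's inequality and $\|\ell\|_4\le C$ yield

$$c(L-C)\le\mathbb E_p[\ell(\Phi-\Phi_0)]\le T+C\beta^{1/4}(T+L+1).$$

Choose $T$ large and $\delta_1$ small, so that the term containing $L$ on the right can be absorbed. $\square$

### A.4 Improving an Approximation

**Proposition A.1.** *There are $\delta_0\in(0,\delta_1]$ and $\gamma_0\in(0,1)$, depending only on $\alpha$, with the following property. If*

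$$\varepsilon/\gamma_0\le\Delta(G)\le\delta_0^2,$$

*then some harmonium $G'$ satisfies $\Delta(G')\le\Delta(G)/2$.*

*Proof.* Put $\delta^2=\Delta(G)$. Let $\gamma>0$ be a small number, to be fixed at the end. The constants $C$ below do not depend on it.

Apply Lemma A.3 with $t=\delta/\sqrt\eta$, and let $s=K_\gamma t\ge\delta$. If $\gamma_0$ and $\delta_0$ are small enough in terms of $\gamma$, then $s\le1$, Markov's inequality gives $P(|U|>t)\le\eta$, and

$$\mathcal E:=\varepsilon+\tau(s)+s^4+s^2\sqrt\varepsilon\le3\gamma\delta^2. \tag{15}$$

Lemma A.4 gives $\|W\|\le C$. We will construct $G'$ with $\Delta(G')\le C\mathcal E$.

**Step 1: truncation.** Let $Z_0=\{a\le s\}$ and $X_0=\{b\le s\}$. Define

$$\Omega_0=X_0\times Z_0,\qquad\Omega=\{x\in X_0\text{ or }z\in Z_0\}.$$

By (9), $H^2(G\mathbf1_\Omega,P\mathbf1_\Omega)\le C(s^2+\varepsilon)$. By the definition of $\tau$ and (3), $s^2P(\Omega_0^c)\le C\mathcal E$. For $0\le\varphi\le s^2$, inequality (3) therefore gives

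$$G(\varphi\mathbf1_\Omega)\le2P(\varphi)+C\mathcal E,\qquad P(\varphi)\le2G(\varphi\mathbf1_{\Omega_0})+C\mathcal E. \tag{16}$$

In particular, $s^2G(\Omega\setminus\Omega_0)\le C\mathcal E$.

Let $\bar U=U\mathbf1_{Z_0}$ and $\bar V=V\mathbf1_{X_0}$. Then $\bar U$ is affine in $x$ with slope $\bar f=\hat f\mathbf1_{Z_0}$, and $\bar V$ is affine in $z$ with slope $\bar g=\hat g\mathbf1_{X_0}$. Both slopes have norm at most $Cs$. We claim that $\rho=\bar U-\bar V$ satisfies

$$G(\rho^2)\le C\mathcal E. \tag{17}$$

Outside $\Omega$ we have $\rho=0$. Where $\max(|\bar U|,|\bar V|)>1$, we have $\rho^2\le4(\bar U^4+\bar V^4)$, whose $G$-integral is at most $Cs^4$ by (9). On the rest of $\Omega$ we have $G\le3(P+Q)$, $|\rho|\le2$ and $\rho=-R-U\mathbf1_{Z_0^c}+V\mathbf1_{X_0^c}$. There,

$$\rho^2\le C\big[(R^2\wedge1)+(U^2\wedge1)\mathbf1_{Z_0^c}+(V^2\wedge1)\mathbf1_{X_0^c}\big].$$

The right side has expectation at most $C(\varepsilon+\tau(s))$ under both $P$ and $Q$. This proves (17). No bound on the total mass of $G$ is needed.

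**Step 2: making all variables independent.** Let

$$\lambda=\|W\|+1,\qquad\Gamma=\begin{pmatrix}\lambda I&W\\W^{\mathsf T}&\lambda I\end{pmatrix}\succ0,\qquad y=(x,z).$$

Extend $G$ by a variable $\omega$ with conditional law $\mathcal N((u,v)+\Gamma y,\Gamma)$. Since $|y|^2=n+m$ is constant, completing the square shows that the joint density is $\exp\langle\omega,y\rangle$ times a function of $\omega$. Given $\omega$, all $n+m$ variables are thus independent, with logits $\omega$.

Until the end of the proof, $\int$ denotes integration against this extended finite measure, and $\mathbb E[\cdot|\cdot]$ denotes its conditional expectations. The index $i$ refers to pixels, and $j,k$ refer to latent variables. Let $\sigma_i,\sigma_j\le1$ be the smallest covariance eigenvalues given $\omega$.

Given $(x,z)$, the block $\omega_i$ is Gaussian with mean $\tilde f_i(z)+\lambda x_i$ and covariance $\lambda I$. The analogous statement holds for $\omega_j$. Since $\lambda\le C$,

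$$\mathbb E[\sigma_i^{-3}|x,z]\le Ce^{6|\tilde f_i(z)|},\qquad\mathbb E[\sigma_j^{-3}|x,z]\le Ce^{6|\tilde g_j(x)|}. \tag{18}$$

Moreover, $|\tilde f_i|\le C$ on $Z_0$ and $|\tilde g_j|\le C$ on $X_0$.

Define four averaged Jacobians, all of the same shape as $W$:

$$M_\omega=\mathbb E[D\bar f|\omega],\quad M_x=\mathbb E[D\bar f|x],\quad N_\omega=\mathbb E[(D\bar g)^{\mathsf T}|\omega],\quad N_z=\mathbb E[(D\bar g)^{\mathsf T}|z].$$

Apply (6) to $\rho$ as a function of $x$, given $(\omega,z)$. The averaged slope $\mathbb E[D_i\rho|\omega,z]$ equals $\bar f_i(z)$ minus an affine function of $z$ whose slope is the $i$-th block row of $N_\omega$. Apply (6) again to these averaged slopes, now as functions of $z$. With $c^\omega_{ijk}=\mathbb E[D_jD_k\bar f_i\mid\omega,z_{<j}]$, inequality (17) gives

$$\int\sum_{i,j}\sigma_i\sigma_j\big|(M_\omega-N_\omega)_{ij}\big|^2+\int\sum_i\sum_{j<k}\sigma_i\sigma_j\sigma_k\big|c^\omega_{ijk}\big|^2\le C\mathcal E. \tag{19}$$

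**Step 3: both networks are locally affine.** The measures $G(\cdot|x)$ and $G(\cdot|z)$ are products. The residuals of the corresponding affine projections are

$$r_x=\bar f-\mathbb E[\bar f|x]-M_x(z-\mathbb E[z|x]),\qquad r'_z=\bar g-\mathbb E[\bar g|z]-N_z^{\mathsf T}(x-\mathbb E[x|z]).$$

We claim that

$$\int\mathbf1_{X_0}|r_x|^2+\int\mathbf1_{Z_0}|r'_z|^2\le C\mathcal E. \tag{20}$$

Steps 1 and 2 remain valid with $x$ and $z$ exchanged, so it suffices to treat $r_x$.

Fix $x\in X_0$ and expand $r_x$ by (5). Since $x$ and $z$ are independent given $\omega$, the coefficients are $c_{ijk}=\mathbb E[c^\omega_{ijk}|x,z_{<j}]$. By Cauchy–Schwarz,

$$|c_{ijk}|^2\le\mathbb E\big[\sigma_i\sigma_j\sigma_k|c^\omega_{ijk}|^2\,\big|\,x,z_{<j}\big]\;\mathbb E\big[(\sigma_i\sigma_j\sigma_k)^{-1}\,\big|\,x,z_{<j}\big]. \tag{21}$$

Let $J$ be the first $j\le m$ with $G(Z_0^c\mid x,z_{<j})>1/2$, or $\infty$ if there is none. The event $\{j<J\}$ is determined by $(x,z_{<j})$.

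On this event, $|\tilde f_i|\le C$ with conditional probability at least $1/2$. The function $\tilde f_i$ is affine in the remaining independent variables, with slope of norm at most $C$. Chebyshev's inequality bounds its conditional mean, and Hoeffding's bound then gives $\mathbb E[e^{6|\tilde f_i|}\mid x,z_{<j}]\le C$. By (18) and the arithmetic–geometric mean inequality, the last factor in (21) is at most $C$. By (19), the terms with $j<J$ contribute at most $C\mathcal E$ to (20).

Given $(x,z_{<J})$ with $J<\infty$, the terms with $j\ge J$ are orthogonal components of $\bar f(z_{<J},\cdot)$. Their mean squares sum to at most $Cs^2$. Doob's maximal inequality gives $G(J<\infty\mid x)\le2G(Z_0^c\mid x)$. These terms therefore contribute at most $Cs^2G(X_0\times Z_0^c)\le C\mathcal E$. This proves (20).

**Step 4: the local Jacobians agree.** We have $M_\omega-M_x=\mathbb E[Dr_x|\omega,x]$. By (6) and $\sigma_i\le1$,

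$$\sum_{i,j}\sigma_i\sigma_j\big|(M_\omega-M_x)_{ij}\big|^2\le\mathbb E\big[|r_x|^2\,\big|\,\omega,x\big].$$

The same argument bounds $N_\omega-N_z$ in terms of $r'_z$. Combining these bounds with (19) and (20) gives

$$\int\mathbf1_{\Omega_0}\sum_{i,j}\sigma_i\sigma_j\big|(M_x-N_z)_{ij}\big|^2\le C\mathcal E.$$

On $\Omega_0$, (18) and Jensen's inequality give $\mathbb E[\sigma_i\sigma_j|x,z]\ge c$. Hence

$$G\big(\mathbf1_{\Omega_0}|M_x-N_z|^2\big)\le C\mathcal E. \tag{22}$$

**Step 5: the new harmonium.** Write $Y\approx Y'$ if $\mathbb E_P(|Y-Y'|^2\wedge s^2)\le C\mathcal E$. By (3), we may equally use $Q$. By Lemma A.2, a relation $\varphi(x)\approx\psi(z)$ implies that both sides are $\approx$ one constant.

From (22) and (16) we get $M_x\approx N_z$. So $M_x\approx M\approx N_z$ for a constant matrix $M$. Next,

$$\mathbb E\Big[\big|(M_x-M)(z-\mathbb E[z|x])\big|^2\wedge s^2\,\Big|\,x\Big]\le|M_x-M|^2\wedge s^2.$$

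Together with (16) and (20), this gives

$$\hat f(z)-Mz\approx\mathbb E[\bar f|x]-M\,\mathbb E[z|x].$$

The right side depends only on $x$. Hence $\hat f-Mz\approx u'$ for a constant vector $u'$. In the same way $\hat g-M^{\mathsf T}x\approx v'$.

Let $G'$ have parameters $W+M$, $u+u'$, $v+v'$. Put $U'=\log(P/G')$ and $V'=\log(Q/G')$. The slope of $U'$ in $x$ and the slope of $V'$ in $z$ are both $\approx0$. Using (4), we obtain

$$\mathbb E_{P_z}U'\approx U'\approx V'\approx\mathbb E_{Q_x}V'.$$

The first expression depends only on $z$ and the last only on $x$. Thus $U'$ is $\approx$ a constant, which we absorb into $G'$. We have shown that $\mathbb E_P(U'^2\wedge s^2)\le C_1\mathcal E$, with $C_1$ independent of $\gamma$.

Put $t'=(C_1\mathcal E/\eta_0)^{1/2}$. For small $\gamma$, (15) gives $t'\le\delta\le s$, so $P(|U'|>t')\le\eta_0$. By (12),

$$\Delta(G')\le C\mathcal E\le3C\gamma\delta^2.$$

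Fix $\gamma$ so small that this is at most $\delta^2/2$. Then fix $\gamma_0$ and $\delta_0$. $\square$

### A.5 Proof of Theorem 1 and the Corollaries

We show the following by induction on $m$, for a constant $\varepsilon_0=\varepsilon_0(\alpha)$ chosen below:

> Every $\varepsilon$-exact VAE satisfying Assumption 1 with $\varepsilon\le\varepsilon_0$ has a harmonium with $\Delta\le\varepsilon/\gamma_0$.

For $m=1$, every function of $z$ is affine, so $P$ itself is a harmonium.

Let $m\ge2$ and $j\in\{1,2\}$. We have

$$\sum\sqrt{PQ}=\sum_\zeta\sqrt{P(z_j=\zeta)\,Q(z_j=\zeta)}\;\sum\sqrt{P(\cdot|z_j=\zeta)\,Q(\cdot|z_j=\zeta)},$$

and the outer weights sum to at most one. For some symbol $\zeta_j$, the two conditional distributions are therefore within $\varepsilon$ in $H^2$. They belong to a VAE with $m-1$ latent variables and data distribution $Q(x|z_j=\zeta_j)$. This VAE satisfies Assumption 1 with the same $\alpha$. The induction hypothesis gives a function $L_j(x,z_{-j})$, the logarithm of a harmonium, with

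$$\mathbb E_P\big[(\log P-L_j)^2\wedge1\,\big|\,z_j=\zeta_j\big]\le\varepsilon/\gamma_0.$$

Call $F$ *small* if $\mathbb E_Q(|F|^2\wedge1)\le C\varepsilon/\gamma_0$. By (3) and (4), $(\log Q-L_j)\mathbf1_{z_j=\zeta_j}$ is small. Let $F^{j\to\zeta}$ denote $F$ with $\zeta$ substituted for $z_j$. Since the encoder factorizes,

$$\mathbb E_Q\big(|F^{j\to\zeta}|^2\wedge1\big)\le\alpha^{-1}\,\mathbb E_Q\big[(|F|^2\wedge1)\mathbf1_{z_j=\zeta}\big]. \tag{23}$$

It follows that

$$F_j=\log Q-L_j-\langle z_j-\zeta_j,\,g_j(x)\rangle$$

is small for $j=1,2$.

The slope $D_1F_2$ is a linear combination of the functions $F_2^{1\to\zeta}$ with bounded coefficients. By (23), $D_1F_2=g_1-D_1L_2$ is small. The function $D_1L_2$ is affine in $x$ and does not depend on $z$. Therefore

$$\log G=L_1+\langle z_1-\zeta_1,\,D_1L_2\rangle$$

defines a harmonium, and $\log Q-\log G=F_1+\langle z_1-\zeta_1,D_1F_2\rangle$ is small. By (3) and (4), $\Delta(G)\le C_2\varepsilon/\gamma_0$, where $C_2\ge1$ depends only on $\alpha$.

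Set $\varepsilon_0=\gamma_0\delta_0^2/C_2$. Then $\Delta(G)\le\delta_0^2$. Finitely many applications of Proposition A.1 reduce $\Delta$ to at most $\varepsilon/\gamma_0$. This completes the induction.

For $\varepsilon\le\varepsilon_0$ we have proved (1). Inequality (2) follows from (8), and the bound on $\|W\|$ from Lemma A.4. For $\varepsilon>\varepsilon_0$, take $W=0$ and $C\ge2/\varepsilon_0$. $\square$

*Proof of Corollary 1.* Since $\Sigma\preceq I$, we have $D_{\rm KL}(P_z\|G(\cdot|z))\le|\hat f(z)|^2/2$. Hence $H^2(P_z,G(\cdot|z))\le2(|\hat f(z)|^2\wedge1)$. Average over $z$ and use (2). The encoder is treated in the same way. $\square$

*Proof of Corollary 2.* Take $Z_0=\{a\le1\}$. By (8) and (9), $H^2(P,G\mathbf1_{Z_0})\le C\,\mathbb E_p(a^2\wedge1)\le C\varepsilon$. Normalizing the vector $\sqrt{G\mathbf1_{Z_0}}$ at most doubles its distance from the unit vector $\sqrt P$. The triangle inequality gives the claim for $Q$. If $Z_0$ is empty, then $\varepsilon\ge c$ and any nonempty set will do. $\square$

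### A.6 Proof of Theorem 2

**Construction.** For $y=(y^1,\dots,y^4)$ with $y^l\in\{\pm1\}^{\mathbb Z_N}$, define

$$T(y)=\frac1N\sum_{r,t\in\mathbb Z_N}y^1_r\,y^2_t\,y^3_{r+t}\,y^4_{r+2t}.$$

Under the uniform measure $\|T\|_2=1$. Bonami's inequality states that $\|F\|_4\le3^{d/2}\|F\|_2$ for polynomials of degree $d$ (O'Donnell, 2014). Thus $\|T\|_4\le9$, and Hölder's inequality gives $\mathbb E|T|\ge1/81$.

Let $z$ be uniform on $\{\pm1\}^{4N}$. The decoder draws the components of $x=(x_0,y)$ independently, with means $\mathbb E[y|z]=z/2$ and $\mathbb E[x_0|z]=0.01\operatorname{sign}T(z)$. Its marginal is

$$p_d(x_0,y)=2^{-4N-1}\big(1+x_0\varphi(y)\big),\qquad\varphi(y)=0.01\,\mathbb E[\operatorname{sign}T(z)\mid y].$$

This proves claims 1 and 2.

From now on, expectations are over uniform $y$. We have $\mathbb E[T\varphi]=0.01\cdot2^{-4}\,\mathbb E|T|$ and $|\operatorname{artanh}\varphi-\varphi|\le10^{-6}$. Therefore

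$$\mathbb E[T\operatorname{artanh}\varphi]\ge6\cdot10^{-6}. \tag{24}$$

**Harmoniums with bounded weights do not correlate with $T$.** Suppose that a VAE has ELBO error at most $\varepsilon\le1$ on $p_d$, and take $G$ from Theorem 1. Its marginal satisfies

$$\log G(x)=\text{const}+\langle u,x\rangle+\sum_jA(\tilde g_j(x)).$$

Let $\Psi(y)=D_0\log G(x)$, and let $W_{\cdot j}$ be the $j$-th block column of $W$. Since $\|W\|\le C$, relations (13) hold and $\sum_j|W_{\cdot j}|^2\le CN$.

The fifth derivatives of $A$ are bounded. So the Fourier coefficient of $\Psi$ on a set $S$ of four pixels is at most $C\sum_j|W_{0j}|\prod_{i\in S}|W_{ij}|$ in absolute value. Sum this over the monomials of $T$. The map $(r,t)\mapsto(r+t,r+2t)$ is a bijection of $\mathbb Z_N^2$, so two applications of Cauchy–Schwarz give

$$|\mathbb E[T\Psi]|\le\frac CN\sum_j|W_{0j}|\,|W_{\cdot j}|^4\le\frac C{\sqrt N}. \tag{25}$$

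We also have $\operatorname{Var}\Psi\le C$. Indeed, the summand $D_0A(\tilde g_j)$ is a function of $\sum_{i\ne0}W_{ij}^{\mathsf T}y_i$ whose first two derivatives are $O(|W_{0j}|)$. The Taylor expansion used in (14) gives $|D\Psi|\le C$, and (6) applies.

**Conclusion.** We have $G(x)/p_d(x)=\mathbb E_{Q_x}e^{-V}$. On $\{b\le1\}$, the inequalities of Jensen and Hoeffding give $|\log G(x)-\log p_d(x)|\le Cb(x)$. Also $D_0\log p_d=\operatorname{artanh}\varphi$. By (8) and claim 1, the function $Y=\Psi-\operatorname{artanh}\varphi$ satisfies $\mathbb E(Y^2\wedge1)\le C\varepsilon$.

Since $\operatorname{Var}Y\le C$, this implies $\|Y\|_2\le C$ when $\varepsilon$ is small. Then

$$|\mathbb E[TY]|\le\big(\mathbb E(Y^2\wedge1)\big)^{1/2}+\|T\|_4\,\|Y\|_2\,\Pr(|Y|>1)^{1/4}\le C\varepsilon^{1/4}.$$

With (24) and (25), we get $6\cdot10^{-6}\le CN^{-1/2}+C\varepsilon^{1/4}$. This proves claim 3. $\square$

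### A.7 Details of Example 4

Let $\beta=\sinh2$, let $t$ be the average of the coordinates of $z$, and let $G=\exp\langle x,Wz\rangle$. Then $G(z)=2^me^{m\psi(t)}$, where

$$\psi(t)=\tfrac{1+t}2\log\cosh(1-\beta t)+\tfrac{1-t}2\log\cosh(1+\beta t).$$

The function $\psi$ is even. Its quadratic coefficient is $\frac12\beta^2\cosh^{-2}1-\beta\tanh1=0$. Thus $B(z)=m(\psi(t)-\psi(0))$ satisfies $|B|\le Cmt^4$.

Since $p(z|x)\propto q(z|x)e^{-B(z)}$, the sum of the two KL divergences between $P$ and $Q$ equals $\mathbb E_QB-\mathbb E_PB$. Given $z$, the average pixel has mean $O(|t|)$ and fourth central moment $O(m^{-2})$. The analogous statement holds for the encoder. Hence $\mathbb E\,t^4=O(m^{-2})$ under both $P$ and $Q$, and the ELBO error is $O(1/m)$.

Suppose that normalized RBMs $G'$ with parameters $W',u',v'$ satisfy $H(P,G')\to0$ along a subsequence. Then $\Delta(G')\to0$, as in (4). By (7) and (8), $|W'-W|\to0$, $|u'|\to0$ and $|v'|=o(\sqrt m)$. So $\log(G'/G)$ is constant up to $o(m)$, uniformly in $(x,z)$.

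However, $\psi(1)-\psi(0)>1.5>\log2$. Under $G'$, the set $\{|t|\le m^{-1/4}\}$ is therefore exponentially less likely than the single code $z=\mathbf1$. Under $P$ its probability tends to one. This is a contradiction. $\square$

## B Discussion

**Relation to the earlier stability bound.** Theorem 2 of Shekhovtsov et al. covers general exponential families and priors, and assumes only a small posterior mismatch on the data. Theorem 1 does not formally contain it. It requires factorization, a noisy decoder and a fit to the data as well. In return, it replaces the bound on complete configurations by a bound on single variables, removes all dependence on the dimension, and controls both networks and the weight matrix.

**Origin of the techniques.** Perturbation by an adapted drift goes back to work on Talagrand's convolution conjecture, by Eldan & Lee (2018) in Gaussian space and by Chen (2025) on the cube. The conjecture was proved by Lu, Guo & Fang (2026). See also Shaposhnikov (2026), who uses a stopped coordinate martingale, and Marsh (2026) for finite alphabets. Lemma A.1 is closely related to these results, and its direct proof is included to keep the paper self-contained.

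Lemma A.3 is a good-$\lambda$ argument in the manner of Burkholder & Gundy (1970). The variable $\omega$ is the Hubbard–Stratonovich field, which Bauerschmidt & Bodineau (2019) use to decompose spin systems into product measures. Bootstrapping a rough approximation is familiar from junta theorems such as that of Kindler & Safra (2002).

**Limitations and open questions.** The constant $C(\alpha)$ produced by the proof is very large, and Theorem 1 is informative only for $\varepsilon<1/C(\alpha)$. It does not describe models whose error grows with the dimension. Corollary 1 controls the Hellinger distance and does not bound the ELBO of the one-layer model, which can be dominated by rare inputs. Examples 2 and 3 show that the encoder noise and the factorized prior are needed. Whether the lower bound on the decoder factors can be dropped is left open.
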